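# When Finite Memory Suffices for Optimal Commitment in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Letchford, MacDermed, Conitzer, Parr and Isbell (2012) left open the exact computation of optimal commitment in two-player discounted stochastic games when the leader may send signals and use the whole history. We show that in three broad settings an exactly optimal commitment is a finite automaton, and we give one algorithm that finds it from rational input. With a common discount factor, this holds (1) for every game in which each state and follower action admit at most one non-terminal next state, including all repeated and absorbing games, and (2) for almost all rewards when the leader's action does not affect the transitions. It also holds (3) for every stochastic game in which the follower is strictly more patient than the leader. Some restriction is necessary: when the leader is at least as patient as the follower, the problem is undecidable with two states. We prove no running-time bound, and we show that the problem is NP-hard already for repeated games.

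## 1 Introduction

A player who can commit to a strategy (the leader) can shape the behavior of a player who responds to it (the follower). In a normal-form game, linear programming finds the best commitment (Conitzer and Sandholm 2006). In a game played over time, the leader can also make promises, and she must remember them. The next example shows why it is unclear how much memory this takes.

| | C | D |
|---|---|---|
| **C** | (3,3) | (0,5) |
| **D** | (5,0) | (1,1) |

*Figure 1: The stage game of Example 1. The leader chooses the row.*

**Example 1.** *Repeat the game in Figure 1 with discount factor 1/2. The follower can guarantee himself 2, and every cell satisfies $3r_1+2r_2\le15$, so the leader gets at most 26/3. Suppose she always asks for C and answers any disobedience with D forever. She obtains 26/3 by cooperating with probability $1-2^{-t}$ in round $t=0,1,\dots$. This keeps the follower indifferent in every round, and it takes infinite memory. But she also obtains 26/3 by cooperating with probabilities $0,\frac13,1,1,1,\dots$, which a finite automaton can do.*

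Letchford et al. (2012) proved that optimal commitment in stochastic games is NP-hard if the leader has bounded recall or cannot signal. For a leader with signals and unlimited recall, they adapted the QPACE algorithm (MacDermed et al. 2011) to obtain approximate equilibria, and left the exact problem open.

Exact algorithms have since been found for several classes of finite sequential games (Bošanský et al. 2017) and for finite-horizon games in which the players take turns (Zhang, Cheng, and Conitzer 2023). For stochastic games with simultaneous moves, there are approximation algorithms for a finite horizon (Gan et al. 2023) and, with relaxed incentive constraints, for an infinite horizon (Gan and Majumdar 2025). For undiscounted repeated games, Zuo and Tang (2015) treat the infinite horizon, and Collina, Arunachaleswaran, and Kearns (2023) approximate the finite horizon. With discounting, we know of no earlier exact algorithm even for a repeated bimatrix game.

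The closest structural results are those of Abreu and Sannikov (2014) and Abreu, Brooks, and Sannikov (2020). They show that, for two players, the pure-strategy equilibrium payoffs with public randomization have finitely many extreme points. With pure actions, the payoff from deviating takes finitely many values. A leader who mixes can vary it continuously, as in Example 1, and we will see that her memory cannot be bounded in terms of the number of actions.

In this paper, we establish the results in Figure 2. We use the weight on the follower's payoff as a state variable, as in recursive contract theory (Marcet and Marimon 2019). It is known that such contracts shift over time toward the party that cannot commit (Ray 2002), and that efficient play shifts toward the more patient party (Lehrer and Pauzner 1999). Our main step is to show that, in our three settings, a weight that rises forever eventually stops changing the payoffs it selects.

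| | $\gamma_1<\gamma_2$ | $\gamma_1=\gamma_2$ | $\gamma_1>\gamma_2$ |
|---|---|---|---|
| Non-branching games | finite (Th 2) | finite (Th 3) | ? |
| Follower-controlled, almost all rewards | finite (Th 2) | finite (Th 4, 5) | ? |
| All games | finite (Th 2) | undecidable (Th 6) | undecidable (Th 6) |

*Figure 2: Overview. The leader discounts by $\gamma_1$ and the follower by $\gamma_2$. "Finite" means that a finite automaton is optimal (Theorem 1) and can be computed from rational input (Theorem 8).*

## 2 Stochastic games

A game has a finite set $S$ of states and an initial state $s_0$. In state $s$, the leader and the follower simultaneously choose actions $a$ and $b$ from finite sets $A_s$ and $B_s$. They receive $r_1(s,a,b)$ and $r_2(s,a,b)$, and the next state is drawn from $P(\cdot\mid s,a,b)$. States and past actions are observed. Player $i$ maximizes the expected sum of rewards discounted by $\gamma_i\in(0,1)$. We write $\rho=\gamma_2/\gamma_1$, and $\gamma$ for a common discount factor.

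We call a pair $(s,b)$ a *column*. Its *successors* are the states $s'$ with $P(s'\mid s,a,b)>0$ for some $a$. A state is *terminal* if it has one action pair and is never left.

A game is **non-branching** if every column has at most one non-terminal successor. Examples are repeated games, absorbing games, and security games in which an attacker walks on a graph until the defender catches him.

A game is **follower-controlled** if $P$ does not depend on $a$. This includes every game whose state follows an exogenous Markov chain.

## 3 Commitment and signals

A *commitment* maps each history of states, recommendations and actions to a distribution over pairs $(a,b)$. The leader draws a pair, recommends $b$, and plays $a$. The follower sees $b$, but not $a$, before acting. The commitment is *obedient* if following all recommendations is a best response.

Let Opt be the leader's best payoff over obedient commitments. By the revelation principle (Myerson 1986), richer or earlier signals cannot improve on it, with ties broken in her favor as usual.

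A *finite automaton* has finitely many memory states, each of which specifies a recommendation and a mixed action. After each round it moves, possibly at random, according to the actions and the new state.

Let $m_s$ be the value of the zero-sum game in which the leader minimizes the follower's payoff from $s$. Both players have optimal stationary strategies in that game (Shapley 1953). For a mixed action $x$ of the leader, put

$$d_s(a,b')=r_2(s,a,b')+\gamma_2\sum_{s'}P(s'\mid s,a,b')\,m_{s'},\qquad D_s(x)=\max_{b'}\sum_a x_a d_s(a,b').$$

Let $W_s$ be the set of payoff pairs $(v,u)$, leader first, of obedient commitments starting at $s$. A pair $(v,u)$ is *generated at $(s,b)$* from a family of sets $Y=(Y_{s'})$ if, for some $x$ and some $(v_{a,s'},u_{a,s'})\in\operatorname{conv}Y_{s'}$,

$$v=\sum_a x_a\Big[r_1+\gamma_1\sum_{s'}P\,v_{a,s'}\Big],\qquad u=\sum_a x_a\Big[r_2+\gamma_2\sum_{s'}P\,u_{a,s'}\Big]\ \ge\ D_s(x).\tag{1}$$

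Here and below, $r_i$ and $P$ are evaluated at $(s,a,b)$. Let $W_{s,b}$ be the set generated at $(s,b)$ from $W$. The column is *feasible* if this set is nonempty. Let $\bar u_s$ be the follower's optimal payoff when he chooses both actions.

The first lemma is the standard self-generation argument (Abreu, Pearce, and Stacchetti 1990).

**Lemma 1.** *(a) $W_s$ is compact and equals $\operatorname{conv}\bigcup_bW_{s,b}$. Its largest $u$-coordinate is $\bar u_s$.*

*(b) Suppose $Y$ is a family of finite sets and every point of each $Y_s$ is generated from $Y$ at some column $(s,b)$. Then every such point is the payoff of an obedient finite automaton.*

*Proof.* A distribution over plays consistent with $P$ comes from an obedient commitment exactly when the following holds. Conditional on any history and recommendation of positive probability, the follower's continuation payoff is at least $D_s(x)$, where $x$ is the conditional distribution of $a$. This is necessary because he can deviate and then secure $m_{s'}$. It is sufficient because the leader can hold him to $m_{s'}$ after his first deviation.

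Multiplied by the probability of the conditioning event, these conditions become closed linear constraints on the compact convex set of distributions over plays. So $W_s$ is compact and convex. Conditioning on the first round gives the recursion. The follower's favorite stationary policy satisfies the conditions, since $\bar u\ge m$.

For (b), use the points of $Y$ as memory states, and realize each continuation in (1) by a lottery. Add one punishing memory state for each $s$. By discounting, the payoffs are the prescribed ones, so (1) gives obedience. □

We study $W_s$ through the convex functions

$$g_s(\lambda)=\max_{(v,u)\in W_s}(v+\lambda u),\qquad \lambda\ge0 .$$

We call $\lambda$ the *weight*. Thus $\mathrm{Opt}=g_{s_0}(0)$. Define $g_{s,b}$ in the same way from $W_{s,b}$, with value $-\infty$ for an infeasible column. Then $g_s=\max_b g_{s,b}$, and we call $b$ *optimal at $(s,\lambda)$* if it attains this maximum.

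For functions $y=(y_s)$ and $\lambda'\ge\rho\lambda$, put $\mu=\lambda'/\rho-\lambda\ge0$ and

$$H_{s,b}[y](\lambda,\lambda')=\max_x\Big\{\sum_ax_a\Big[r_1+(\lambda+\mu)r_2+\gamma_1\sum_{s'}P\,y_{s'}(\lambda')\Big]-\mu D_s(x)\Big\}.$$

We use two properties of this expression.

- **(H1)** It depends on $y$ only through the values $y_{s'}(\lambda')$ at successors. It is nondecreasing in these values, and raising each by at most $\epsilon$ raises it by at most $\gamma_1\epsilon$.
- **(H2)** If all $y_s$ are affine, it is a maximum of finitely many affine functions of $(\lambda,\lambda')$. Indeed, the maximum over $x$ is attained at a vertex of the epigraph of $D_s$.

**Lemma 2.** *We have $g_{s,b}(\lambda)=\inf_{\lambda'\ge\rho\lambda}H_{s,b}[g](\lambda,\lambda')$. Suppose that $\lambda'$ attains the infimum and that the point in (1) maximizes $v+\lambda u$ over $W_{s,b}$. Then each continuation used with positive probability maximizes $v+\lambda'u$ over its set $W_{s'}$.*

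*Proof.* The triples $(x,v,u)$ satisfying the equalities in (1) form a compact convex set. The function $v+\lambda u+\mu(u-D_s(x))$ is continuous and concave on it, and affine in $\mu\ge0$. By Sion's minimax theorem, we may exchange the maximum over triples with the infimum over $\mu$. Since $(\lambda+\mu)\gamma_2=\gamma_1\lambda'$, the maximum over triples is $H_{s,b}[g](\lambda,\lambda')$.

For the second claim, we have
$$g_{s,b}(\lambda)\le v+\lambda u+\mu(u-D_s(x))\le H_{s,b}[g](\lambda,\lambda')=g_{s,b}(\lambda).$$
A suboptimal continuation would make the second inequality strict. □

## 4 Optimality of finite memory

Throughout this section $\gamma_1\le\gamma_2$. Hence $\lambda'\ge\lambda$ in Lemma 2, and the weight never falls. We first give a criterion for finite memory and then verify it in each setting. "Piecewise affine" always means with finitely many pieces.

### 4.1 A criterion

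A *germ* is a point $\lambda_0$ together with a side, left or right. A property holds *on the germ* if it holds on some open interval adjoining $\lambda_0$ on that side. We include the left germ at $\infty$.

Given a germ, let $\ell_s$ be the one-sided tangent of $g_s$ there. At $\infty$, let it be the asymptote, which exists because $W_s$ is compact. Put
$$E_s=g_s-\ell_s,\qquad E=\max_sE_s .$$
These functions are nonnegative and do not increase as $\lambda$ moves toward $\lambda_0$. They are $o(|\lambda-\lambda_0|)$, or $o(1)$ if $\lambda_0=\infty$.

**Lemma 3.** *Suppose that on some germ, for every $s$, there is a piecewise affine $\Phi_s$ with $\Phi_s\le g_s\le\Phi_s+\gamma_1E$. Then all $g_s$ are affine on that germ.*

*Proof.* On the germ, $\Phi_s-\ell_s$ is affine and has absolute value at most $E$. It therefore vanishes. So $E_s\le\gamma_1E$ for all $s$, and $E=0$. □

Apply this at $\infty$ with $\Phi_s(\lambda)=\max_b\inf_{\lambda'\ge\rho\lambda}H_{s,b}[\ell](\lambda,\lambda')$. This function is piecewise affine by (H2). The two inequalities follow from (H1), since $E(\lambda')\le E(\lambda)$. We conclude that **all $g_s$ are affine on $[L,\infty)$ for some $L>0$**.

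By (H2) again, the infimum in Lemma 2 is then attained for every feasible column. Let $n_{s,b}(\lambda)$ be the least minimizer.

A *node* is a pair $(s,\lambda)$. Its *children* are the nodes $(s',n_{s,b}(\lambda))$, where $b$ is optimal at $(s,\lambda)$ and $s'$ is a successor of $(s,b)$. A *trajectory* is an infinite sequence of nodes $(s_t,\lambda_t)$, each a child of the previous one.

We call the game **tame** if for every $\lambda^*\in(0,\infty)$ there is $\beta\in[0,\lambda^*)$ such that every trajectory with all weights in $[\beta,\lambda^*)$ has one of two properties:

- its weight is eventually constant; or
- $g_{s_t}$ is affine on $[\lambda_t,\lambda^*]$ for all large $t$.

Consider finite sets $\Lambda$ with $S\times\{0,L\}\subseteq\Lambda\subseteq S\times[0,L]$. Such a set *covers* $(s,\lambda)$ if either $\lambda\ge L$, or it contains nodes $(s,\lambda_1)$ and $(s,\lambda_2)$ such that $\lambda_1\le\lambda\le\lambda_2$ and $g_s$ is affine on $[\lambda_1,\lambda_2]$. In particular, it covers its own nodes.

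**Lemma 4.** *In a tame game, some such $\Lambda$ covers all children of its nodes.*

*Proof.* Call $\Lambda$ *$\beta$-closed* if it covers the children of its nodes of weight less than $\beta$. Children of nodes of weight $L$ are always covered, so an $L$-closed set suffices. Let $J$ be the set of $\beta\in[0,L]$ for which a $\beta$-closed set exists. It is an interval containing 0.

Suppose $\beta\in J$ and $\beta<L$. To a $\beta$-closed set, add the nodes $S\times\{\beta\}$ and their children of weight at most $L$. The result is $\beta'$-closed, where $\beta'$ is its least weight above $\beta$. So $\lambda^*=\sup J$ is positive, and if $\lambda^*\in J$ then $\lambda^*=L$.

To show $\lambda^*\in J$, take $\beta$ from the definition of tameness and a $\beta$-closed set $\Lambda$. From each node of $\Lambda$ with weight in $[\beta,\lambda^*)$, grow the tree of its descendants. Stop at a node $(s,\lambda)$ in either of two cases:

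1. $\lambda\ge\lambda^*$.
2. $\lambda<\lambda^*$, and the node has a proper ancestor $(s,\lambda^-)$ such that $\lambda^-=\lambda$ or $g_s$ is affine on $[\lambda^-,\lambda^*]$.

Since $S$ is finite, tameness rules out an infinite branch. By König's lemma the trees are finite. Add to $\Lambda$ their internal nodes, their leaves of the first kind with weight at most $L$, and $S\times\{\lambda^*\}$. A leaf of the second kind is covered by its ancestor and $(s,\lambda^*)$. So the new set is $\lambda^*$-closed. □

**Theorem 1.** *If $\gamma_1\le\gamma_2$ and the game is tame, then some obedient finite automaton attains Opt.*

*Proof.* Let $F_s(\lambda)$ be the set of maximizers of $v+\lambda u$ in $W_s$. It is a point or a segment. Take $\Lambda$ from Lemma 4, and let $Y_s$ consist of the endpoints of $F_s(\lambda)$ for $(s,\lambda)\in\Lambda$.

If $(s,\lambda)$ is covered, then $F_s(\lambda)\subseteq\operatorname{conv}Y_s$. This is clear for nodes of $\Lambda$. Otherwise $\lambda$ is interior to an interval on which $g_s$ is affine and whose left endpoint $\lambda_1$ has $(s,\lambda_1)\in\Lambda$. An affine minorant that touches $g_s$ at $\lambda$ agrees with it on this interval, so $F_s(\lambda)\subseteq F_s(\lambda_1)$.

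Now take an endpoint of $F_s(\lambda)$ with $(s,\lambda)\in\Lambda$. It is an extreme point of $W_s$, so it lies in some $W_{s,b}$, and this $b$ is optimal at $(s,\lambda)$. By Lemma 2, the continuations that it uses lie in the sets $F_{s'}(n_{s,b}(\lambda))$. The corresponding nodes are covered, so the point is generated from $Y$. Lemma 1(b), applied to an endpoint of $F_{s_0}(0)$, completes the proof. □

### 4.2 Patient followers and non-branching games

**Theorem 2.** *Every game with $\gamma_1<\gamma_2$ is tame.*

*Proof.* Each step multiplies the weight by at least $\rho>1$. So no trajectory stays in $[\lambda^*/\rho,\lambda^*)$. □

With a common discount factor, the weight can rise forever toward a finite limit.

**Theorem 3.** *Every non-branching game with $\gamma_1=\gamma_2$ is tame.*

*Proof.* Fix $\lambda^*$, and define $\ell$ and $E$ from its left germ. Call a column $(s,b)$ *persistent* if there are weights $\lambda<\lambda^*$, arbitrarily close to $\lambda^*$, at which $b$ is optimal and $n_{s,b}(\lambda)<\lambda^*$. For $\beta$ close to $\lambda^*$, a trajectory in $[\beta,\lambda^*)$ uses only persistent columns.

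For a persistent column, write $H=H_{s,b}$ and consider the piecewise affine function
$$\Phi(\lambda)=\min_{\lambda\le\lambda'\le\lambda^*}H[\ell](\lambda,\lambda').$$
At the weights that witness persistence, $g_s(\lambda)$ is the minimum of $H[g]$ over the same range. By (H1), $\Phi\le g_s\le\Phi+\gamma E$ at these weights, and so $|\Phi-\ell_s|\le E=o(\lambda^*-\lambda)$ along them. Hence $\Phi=\ell_s$ on $[\beta,\lambda^*)$ for $\beta$ close enough to $\lambda^*$.

By (H2), there is $c>0$ such that, for all columns and all $\lambda$, every nonzero slope of $H[\ell](\lambda,\cdot)$ has absolute value at least $c$. The slopes of $E_s$ tend to zero at $\lambda^*$. So we may also assume that every $E_s$ is Lipschitz on $[\beta,\lambda^*]$ with constant $c(1-\gamma)/2$.

Consider a step of a trajectory in $[\beta,\lambda^*)$ from $(s,\lambda)$ to $(s',\lambda')$, with $s'$ non-terminal. Let $\lambda''$ be the minimizer in the definition of $\Phi(\lambda)$ that is nearest to $\lambda'$. Since $H[g]\ge H[\ell]$ and $H[\ell]$ is convex,
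$$E_s(\lambda)=H[g](\lambda,\lambda')-\Phi(\lambda)\ge c\,|\lambda'-\lambda''|.$$
All other successors are terminal, and there $g=\ell$. Therefore
$$E_s(\lambda)\le H[g](\lambda,\lambda'')-\Phi(\lambda)\le\gamma E_{s'}(\lambda'')\le\gamma E_{s'}(\lambda')+\tfrac{1-\gamma}2E_s(\lambda).$$
It follows that $E_s(\lambda)\le\frac{2\gamma}{1+\gamma}E_{s'}(\lambda')$.

If the trajectory never reaches a terminal state, iterating this bound gives $E_{s_t}(\lambda_t)=0$ for all $t$. Then $g_{s_t}$ is affine on $[\lambda_t,\lambda^*]$. If it does reach a terminal state, it stays there, and $g$ is affine at that state. □

### 4.3 Almost all rewards

When play branches, one branch can approach $\lambda^*$ forever while others keep jumping past it. We show that this causes trouble only when the rewards satisfy an exact algebraic relation.

Fix a state, and view $r_i(b)$ as a vector indexed by the leader's actions. Choose $A'\subseteq A_s$ and $B'\subseteq B_s$ with $|A'|=|B'|+1\ge2$, and fix $b_0\in B'$. Restrict all vectors to $A'$. Form the matrix whose rows are the all-ones vector and the vectors $r_2(b')-r_2(b_0)$ for $b'\in B'\setminus\{b_0\}$. Let $\delta$ be its vector of signed maximal minors. For $b\in B_s$, put

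$$\eta=\delta\cdot r_2(b_0),\qquad \zeta=\delta\cdot r_1(b),\qquad \kappa=-\delta\cdot r_2(b),\qquad q=\eta+\kappa .$$

For $b\notin B'$, we call
$$f(\lambda)=\frac{\eta\lambda+\zeta}{q}$$
a *jump map* of the column $(s,b)$, and its fixed point $\zeta/\kappa$ a *critical point* of that column. There are finitely many jump maps, and they depend only on the rewards.

We call the rewards **generic** if two conditions hold.

- **(G1)** Every $\eta$ is nonzero, and $q,\kappa\ne0$ whenever $b\notin B'$.
- **(G2)** If $t$ is a critical point of one column, $f_1$ is a jump map of a different column, and $f_2,\dots,f_k$ are any jump maps ($k\ge1$), then $f_k\circ\dots\circ f_1(t)$ is not a critical point.

**Lemma 5.** *Consider a follower-controlled game with $\gamma_1=\gamma_2$ that satisfies (G1). On any germ at a finite point, the map $n_{s,b}$ of a feasible column is a constant, the identity, or a jump map of that column. Moreover, on the germ,*
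$$g_{s,b}(\lambda)=(\text{an affine function of }\lambda)+\gamma\sum_{s'}P\,g_{s'}(n_{s,b}(\lambda)).\tag{2}$$

*Proof.* Since $P$ does not depend on $a$, we have $H_{s,b}[g]=h(\lambda,\lambda')+\gamma\sum_{s'}P\,g_{s'}(\lambda')$, where $h$ is the value of the linear program
$$\max\ \ x\cdot(r_1(b)+\lambda'r_2(b))-(\lambda'-\lambda)z$$
over mixed actions $x$ and numbers $z\ge D_s(x)$. Each constraint on $z$ has the form $z\ge x\cdot r_2(b')+\text{constant}$.

Suppose $\lambda'>\lambda$ and the optimum is not unique. Then some bounded edge is optimal. Let $A'$ be the support of its interior points. On this support, the edge's line is cut out by $\sum_a x_a=1$ and $|A'|-1$ further independent tight constraints, indexed by some $B'$. Its direction is therefore $(\delta,\eta)$. The objective is constant along it, so
$$q\lambda'=\eta\lambda+\zeta .$$
This is the graph of a jump map if $b\notin B'$, and a vertical line otherwise.

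Over a small interval on the germ, there are no vertical lines and no crossings among the other lines and the diagonal. These lines cut the region $\lambda'\ge\lambda$ into strips. Inside each strip the optimal vertex is unique, so $h$ is affine there.

On strip $i$, then, $H_{s,b}[g]$ is a linear function of $\lambda$ plus a function $\psi_i(\lambda')$ that is convex on $[0,\infty)$. Let $c_i$ be the least minimizer of $\psi_i$, or $\infty$ if there is none. Shrink the interval so that each $c_i$ compares with each boundary line in the same way throughout. Take the lowest strip whose upper boundary exceeds its $c_i$. By convexity, $n_{s,b}(\lambda)$ is the larger of this $c_i$ and the strip's lower boundary. This proves the first claim. The graph of $n_{s,b}$ stays in one closed strip, which gives (2). □

**Theorem 4.** *Every follower-controlled game with generic rewards and $\gamma_1=\gamma_2$ is tame.*

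*Proof.* A nonconstant affine map sends germs to germs. Call $\lambda^*$ *attracting* if, on its left germ, the map $n_{s,b}$ of some feasible column is a jump map that sends this germ to itself. Attracting points are critical, so there are finitely many.

Suppose $\lambda^*$ is not attracting. By Lemma 5 and $n_{s,b}(\lambda)\ge\lambda$, each $n_{s,b}$ on the left germ is either the identity or at least $\lambda^*$. Trajectories that stay just below $\lambda^*$ then have constant weight.

Call a germ *rough* if some $g_s$ is not affine on it. It remains to prove that no attracting point has a rough left germ.

**Roughness propagates:** Consider a rough germ at $\lambda_0$, and suppose that it is a left germ or that $\lambda_0$ is not critical. We claim that on this germ some $n_{s,b}$ is a jump map that sends it to a different rough germ.

Suppose not. If $n_{s,b}$ is constant or sends the germ to one that is not rough, then $g_{s,b}$ is affine by (2). Every other $n_{s,b}$ sends the germ to itself. Such a map is the identity or, on a left germ, a jump map that fixes $\lambda_0$. In both cases $n_{s,b}(\lambda)$ lies between $\lambda$ and $\lambda_0$. By (2), $g_{s,b}$ is then an affine function plus a term in $[0,\gamma E(\lambda)]$. Taking maxima over $b$ and applying Lemma 3 shows that the germ is not rough, a contradiction.

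**The largest rough attracting point:** Suppose some attracting point has a rough left germ, and let $\lambda_0$ be the largest. It is a critical point of a column whose map sends this germ to itself. The claim gives a jump map $f_1$, necessarily of a different column, that leads to a rough germ at $\lambda_1=f_1(\lambda_0)$.

By (G2), $\lambda_1$ is not critical, so the claim applies again. Continuing, we obtain rough germs at non-critical points $\lambda_i=f_i(\lambda_{i-1})$ for all $i\ge1$. The sequence increases strictly, because weights never fall and only critical points are fixed by jump maps. It is bounded by $L$, so it has a limit $\lambda^*>\lambda_0$.

The left germ at $\lambda^*$ is rough, because rough germs accumulate there. Moreover, $\lambda^*$ is attracting. Otherwise each $n_{s,b}$ just below $\lambda^*$ would be the identity or at least $\lambda^*$, contrary to $\lambda_i<\lambda_{i+1}<\lambda^*$. This contradicts the choice of $\lambda_0$. □

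Condition (G2) excludes infinitely many equations, so a statement about Lebesgue measure alone would say nothing about rational input. An argument about denominators handles real and integer rewards together.

**Theorem 5.** *Fix the sets of states and actions. Lebesgue-almost all real rewards are generic. The fraction of reward tables with entries in $\{1,\dots,R\}$ that are generic tends to 1 as $R\to\infty$.*

*Proof.* Index the jump maps, and regard $\eta_j,\zeta_j,\kappa_j,q_j$ as integer polynomials in the rewards. For jump maps $i$ and $j$ of different columns, put $\omega_{ij}=\eta_j\zeta_i+\zeta_j\kappa_i$. Then
$$f_j(\zeta_i/\kappa_i)=\frac{\omega_{ij}}{q_j\kappa_i}.$$
Let $Q_j$ be the product of all the $\eta$'s, all the $\kappa_i$, and the $\omega_{ij}$ for this $j$.

**The polynomials $q_j$ and $Q_j$ are coprime:** Each $\eta$, $\kappa_i$ and $q_j$ is a determinant with an all-ones row. Eliminating that row leaves a determinant whose entries are linearly independent linear forms. Such a determinant is nonzero and irreducible.

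Adding the same vector to all the vectors $r_2(b)$ at a state leaves every $q_j$ and every $\delta$ unchanged. It does not in general preserve an $\eta$ or a $\kappa_i$ of that state. So $q_j$ divides none of the latter.

Finally, $\omega_{ij}$ is linear in the leader's rewards, and $q_j$ does not involve them. Since the two columns differ, one coefficient of $\omega_{ij}$ is $\kappa_i$ times an entry of $\delta_j$. That entry is a nonzero polynomial of smaller degree than $q_j$. So $q_j$ does not divide $\omega_{ij}$.

**Valuations imply (G2):** Suppose the rewards satisfy (G1). Suppose also that for each $j$ there is a valuation $\nu$, nonnegative on the rewards, with $\nu(q_j)>0$ and $\nu(Q_j)=0$. Every critical point then has nonnegative valuation, while $f_j(\zeta_i/\kappa_i)$ has negative valuation. If $\nu(\lambda)<0$, then every jump map $f$ satisfies
$$\nu(f(\lambda))=\nu(\lambda)-\nu(q)<0 .$$
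So no further jump maps can lead to a critical point, and (G2) holds.

**Real rewards:** Almost all reward tables are algebraically independent over $\mathbb Q$. For these, take $\nu$ to be the exponent of the irreducible polynomial $q_j$.

**Integer rewards:** Condition (G1) fails on a set of density zero. For (G2), it suffices that the value of each $q_j$ has a prime factor that does not divide the value of $Q_j$.

We use the sieve of Ekedahl (1991; see Poonen 2003, Section 5). It states that, for two integer polynomials coprime over $\mathbb Q$, the points at which their values share a prime factor larger than $M$ have upper density tending to zero as $M\to\infty$.

At any other bad point, all prime factors of $q_j$ are at most $M$. For fixed $M$, only $(\log R)^{O(1)}$ values of $q_j$ have this property. A nonconstant polynomial takes each value on an $O(1/R)$ fraction of the tables. Letting $R\to\infty$ and then $M\to\infty$ proves the claim. □

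Genericity concerns only the rewards. One generic table works for all follower-controlled transitions and all common discount factors.

## 5 Hardness results

In this section $\gamma_2\le\gamma_1$, and both are rational. We show that the weight can serve as the register of a program. Counter machines have been used to prove other equilibrium problems undecidable (Ummels and Wojtczak 2011), and our encoding by primes is the classical one (Minsky 1967).

A *register program* has states $S$, an initial state $s_0$, disjoint compact intervals $I_0<\dots<I_n$ called *windows*, and coefficients $c(s,j)>0$. All data are rational, and $\min I_0=0$. Each state has finitely many *instructions*. An instruction at $s$ consists of:

- a *guard* $[\alpha,\beta]$ inside some window $I_j$;
- an affine map $f$ of slope $k$ that sends the guard into a window $I_{j'}$, with $f(\lambda)\ge\lambda$ on the guard;
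- a distribution $p$ of the next state.

Writing $\bar c=\sum_{s'}p(s')c(s',j')$, we require:

- **(R1)** If $\alpha<\beta$, then $c(s,j)=\gamma_1k^2\bar c$.
- **(R2)** If $j'=j$, then either $\beta=\max I_j$, or $\alpha<\beta$ and $k>1$.

The register starts at 0. In each round a controller must choose an instruction of the current state whose guard contains the register. The map $f$ is applied and the next state is drawn. The program is *safe* if the controller can continue forever with probability 1.

**Lemma 6.** *From a register program one can construct in polynomial time a follower-controlled game with the same states such that $\mathrm{Opt}\le0$, with equality exactly when the program is safe. The recommendations of any obedient commitment with leader payoff 0 almost surely form a legal execution.*

*Proof.* Let $t_l$ be the midpoint of the gap before $I_l$, and put $\varphi_j(\lambda)=\sum_{l=1}^j(\lambda-t_l)$. For a large constant $K$, define
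$$\Gamma_s(\lambda)=c(s,j)\lambda^2+K\varphi_j(\lambda)\qquad(\lambda\in I_j).$$
Let $v_s(w)+\lambda u_s(w)$ be the tangent to $\Gamma_s$ at $w$. Note that $u_s(w)\ge0$. Let
$$G_s(\lambda,w)=\Gamma_s(\lambda)-v_s(w)-\lambda u_s(w).$$
If $\lambda,w\in I_j$, this equals $c(s,j)(\lambda-w)^2$. If $\lambda\in I_i$ and $w\in I_j$, it equals $K(\varphi_i-\varphi_j)(\lambda)$ plus a term bounded independently of $K$.

**Actions and rewards:** At $s$, the follower has one action for each instruction $b$, with transition $p$. He also has an action *quit*, which stays at $s$. The leader has an action $(b,w)$ for each instruction $b$ and each endpoint $w$ of its guard, and an action *punish*.

The cell $((b,w),b)$ pays
$$\Big(v_s(w)-\gamma_1\sum_{s'}p(s')v_{s'}(f(w)),\quad u_s(w)-\gamma_2\sum_{s'}p(s')u_{s'}(f(w))\Big).\tag{3}$$
By (R1), both expressions are affine in $w$ on the guard. The cell $((b,w),\textit{quit})$ pays $\big(-M',\,u_s(w)+\gamma_2M/(1-\gamma_2)\big)$. All other cells pay $(-M',-M)$.

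We choose $K$ first, then $M\ge0$ so that all follower rewards are at least $-M$, and $M'$ last. Then $m_s=-M/(1-\gamma_2)$. Against $(b,w)$, quitting is a best deviation and is worth $u_s(w)$.

**A safe program gives payoff 0:** With the register at $\lambda$, the leader recommends the controller's instruction $b$. She mixes the actions $(b,w)$ so that $w$ has mean $\lambda$. The expected rewards are (3) evaluated at $\lambda$, and they telescope to continuation payoffs $(v_s(\lambda),u_s(\lambda))$. Since $D_s(x)=u_s(\lambda)$, the commitment is obedient. The leader gets $v_{s_0}(0)=0$.

**Losses:** Along any play, start from $\lambda=0$ and update it as follows. After *quit*, put $\lambda'=\lambda$. After an instruction, put $\lambda'=\max(\lambda,f(\pi))$, where $\pi$ is the point of its guard nearest to $\lambda$. The weight stays in the windows, and $\mu=\lambda'/\rho-\lambda\ge0$ because $\rho\le1$. Define the *loss* of a round as
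$$\Gamma_s(\lambda)-r_1-(\lambda+\mu)r_2+\mu\,d_s(a,\textit{quit})-\gamma_1\sum_{s'}P\,\Gamma_{s'}(\lambda').$$

For large $M'$, the loss is positive in every cell not of the form $((b,w),b)$. In a cell of that form it equals
$$G_s(\lambda,w)-\gamma_1\sum_{s'}p(s')\,G_{s'}(\lambda',f(w)).$$
We check that this is zero when $\lambda$ is in the guard and positive otherwise.

- Suppose $\lambda\in I_j$ and $\lambda'=f(\pi)$. The loss is $c(s,j)[(\lambda-w)^2-(\pi-w)^2]$, by (R1) or because $\pi=w$. It has the stated sign.
- Suppose $\lambda\in I_j$ and $\lambda>f(\pi)$. Then $j'=j$ and $\lambda>\beta$. By (R2) and (R1), $k>1$ and $\gamma_1\bar c<c(s,j)$. Since $w\le f(w)<\lambda$, the loss is positive.
- Suppose $\lambda\in I_i$ with $i\ne j$. If $i\le j'$, then $\lambda'\in I_{j'}$. If $i>j'$, then $\lambda'=\lambda$ and $\varphi_j(\lambda)\le\varphi_{j'}(\lambda)$. In both cases the coefficient of $K$ is at least $(1-\gamma_1)(\varphi_i-\varphi_j)(\lambda)$. The last factor is at least half the smallest gap between windows, so the loss is positive for large $K$.

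Constants of polynomial bit length suffice throughout.

**Proof of equivalence:** Take an obedient commitment with leader payoff $V$. Let $U_t$ be the follower's realized discounted payoff from round $t$ on. In round $t$,
$$(\lambda_t+\mu_t)r_2=\lambda_tU_t-\gamma_1\lambda_{t+1}U_{t+1}+\mu_tU_t .$$
Summing the losses, and using $\lambda_0=\Gamma_{s_0}(0)=0$, gives
$$-V=\mathbb E\sum_t\gamma_1^t\,\mathrm{loss}_t+\mathbb E\sum_t\gamma_1^t\mu_t\big(U_t-d_{s_t}(a_t,\textit{quit})\big).$$
The multiplier $\mu_t$ is determined by the history and the current recommendation. Obedience therefore makes the second expectation nonnegative, and so $V\le0$.

If $V=0$, all losses vanish almost surely, so the recommendations form a legal execution. A controller can then continue forever by simulating the commitment. □

**Theorem 6.** *Fix rational $0<\gamma_2\le\gamma_1<1$. It is undecidable whether $\mathrm{Opt}\ge0$ in a follower-controlled game with two states. Moreover, some such game with rational data has no computable optimal commitment.*

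*Proof.* Take a nondeterministic two-counter machine with counters initially zero. Each transition increments a counter, decrements a positive counter, or verifies that a counter is zero. We may assume that every transition changes the control state. Add a dummy transition $e_0$ into the initial control state. It is undecidable whether the machine has an infinite run.

**Encoding:** Choose distinct primes $p_1,p_2,\tau$, and $p_e$ for each transition $e$. All exceed $1/\gamma_1$, and $\tau$ exceeds the product of the others. After $t$ steps, with counters $n_1,n_2$ and last transition $e$, the code is
$$N=\tau^tp_1^{n_1}p_2^{n_2}p_e .$$
Let $T_0=\{\tau,p_1,p_2\}$, and $T_i=T_0\setminus\{p_i\}$ for $i=1,2$. Let $i(e)$ be the counter that $e$ verifies to be zero, or 0 if there is none. Call a positive rational $N$ *valid* if, for some $e$, the number $N/p_e$ is a product of elements of $T_{i(e)}$.

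**Windows:** The first window is $[0,1/p_{e_0}]$, with coordinate $z=1/p_{e_0}-\lambda$. It stores the code as $z=1/N$. There are three test windows $J_i=[2i+2,2i+3]$ for $i=0,1,2$, with coordinate $z=\lambda-2i-2$.

**Instructions:** The two states are *run* and *check*, with coefficients 1 and $C$ in every window.

- At *run* in the first window, there is an instruction for each pair of consecutive transitions $e,e'$. It multiplies $N$ by $\tau p_1^{\Delta_1}p_2^{\Delta_2}p_{e'}/p_e>1$, where $\Delta_1,\Delta_2$ are the counter changes of $e'$. Its guard is the whole window.
- At *check* in the first window, there is an instruction for each $e$. It multiplies $z$ by $p_e$ and moves to $J_{i(e)}$. Its guard is $z\le1/p_e$.
- At *run* in $J_i$, one instruction leaves $z$ unchanged. Its guard is the whole window.
- At *check* in $J_i$, for each $\sigma\in T_i$, an instruction multiplies $z$ by $\sigma$, with guard $z\le1/\sigma$. An accepting instruction has guard $z=1$ and changes neither the register nor the state.

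Condition (R2) holds. Apart from the accepting instructions, $\gamma_1k^2<1$ at *run* and $\gamma_1k^2>1$ at *check*. So, for large $C$, (R1) determines for each of these instructions a distribution that gives both states positive probability. The initial state is *run*.

**Proof of equivalence:** From $z>0$ in $J_i$, the controller can continue forever exactly when $1/z$ is a product of elements of $T_i$. Hence, from *check* in the first window, it can continue forever exactly when $N$ is valid.

Along the path that stays at *run*, every step could have led to *check*. A safe controller must therefore keep $N$ valid. Using the instruction for $(e,e')$ when the last transition was not $e$ gives $p_e$ a negative exponent. An illegal decrement or a false zero test also destroys validity. So this path spells out an infinite run. Conversely, an infinite run gives a safe controller. Lemma 6 proves the first claim.

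For the second claim, take an infinite computable binary tree with no computable infinite path (Kleene 1952). Use a machine that guesses successive bits and halts if it leaves the tree. Its game has $\mathrm{Opt}=0$. Suppose the probabilities of an optimal commitment could be computed to any precision. Then we could repeatedly find an action pair of positive probability along the path that stays at *run*. This would compute an infinite path of the tree. □

With a common discount factor, then, one state is decidable and two are not. The next result limits what can be expected with one state.

**Theorem 7.** *For every fixed rational $\gamma\in(0,1)$, deciding whether $\mathrm{Opt}\ge0$ in a repeated game is NP-hard. For $\gamma=1/4$, the memory needed by an optimal automaton is unbounded over $4\times3$ repeated games.*

*Proof.* Take a SUBSET SUM instance with positive integers $a_1,\dots,a_n\le T$ and target $T$. Use one state and the windows $I_j=[2jT,2jT+T]$, with coordinate $z=\lambda-2jT$ and coefficient $\gamma^{-j}$. Two instructions lead from $I_{j-1}$ to $I_j$. One keeps $z$, and the other adds $a_j$ under the guard $z\le T-a_j$. In $I_n$, the only instruction is the identity with guard $z=T$. The program is safe exactly when some subset sums to $T$.

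For the second claim, let $n\ge2$ and use one window with coordinate $z=\lambda+2^{-n}\in[2^{-n},1]$. One instruction doubles $z$ under the guard $z\le1/2$. The other is the identity with guard $z=1$. The resulting game is $4\times3$. Every optimal commitment recommends the first instruction exactly $n$ times and then the second forever. So no memory state can occur in two different rounds among the first $n+1$. □

## 6 Computing optimal commitments

Theorem 1 does not yet give an algorithm, because a search through automata must know when to stop. We obtain a stopping rule from outer approximations with finitely many normals, as in QPACE. In a tame game, a suitable choice of normals gives no error at the initial state.

A *certificate* consists, for each $s$, of a finite set $M_s\subset[0,\infty)$ containing 0 and a function $y_s$. This function interpolates linearly between its values on $M_s$ and continues with slope $\bar u_s$ after the last point. We require that for all $s$, $b$ and $\lambda\in M_s$,
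$$H_{s,b}[y](\lambda,\lambda')\le y_s(\lambda)\quad\text{for some }\lambda'\ge\rho\lambda .\tag{4}$$

**Lemma 7.** *Every certificate has $y_{s_0}(0)\ge\mathrm{Opt}$. If $\gamma_1\le\gamma_2$ and the game is tame, some certificate has equality.*

*Proof.* Let $\epsilon$ be the largest value of $g_s-y_s$ on the sets $M_s$, and suppose $\epsilon>0$. Each $g_s$ is convex with slopes at most $\bar u_s$, so $g\le y+\epsilon$ everywhere. Lemma 2, (H1) and (4) then give $\epsilon\le\gamma_1\epsilon$, a contradiction.

For equality, take $\Lambda$ from Lemma 4. Choose $\epsilon>0$ smaller than every positive gap $g_s(\lambda)-g_{s,b}(\lambda)$ at a node of $\Lambda$. Choose $\xi>0$ with $\gamma_1(\epsilon+\xi)\le\epsilon$.

Start $M_s$ with the weights of the nodes of $\Lambda$ at $s$. Subdivide only those intervals between consecutive weights on which $g_s$ is not affine, until the interpolation of $g_s$ is within $\xi$ of $g_s$. Put $y_s=g_s$ at the original weights and $y_s=g_s+\epsilon$ at the new ones.

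Then $y=g$ at every covered node, and $y\le g+\epsilon+\xi$ everywhere. Hence $H[y]\le H[g]+\epsilon$. This gives (4) at the new weights, and also for non-optimal $b$ at the original weights. For optimal $b$ at an original weight, take $\lambda'=n_{s,b}(\lambda)$. The children are covered, so $H_{s,b}[y](\lambda,\lambda')=g_s(\lambda)=y_s(\lambda)$. □

**Theorem 8.** *There is an algorithm that takes a game with rational data and, whenever it halts, outputs Opt and an optimal obedient finite automaton, exactly, using real algebraic numbers. It halts in each of the following cases:*

1. *$\gamma_1=\gamma_2$ and the game is non-branching;*
2. *$\gamma_1=\gamma_2$, the game is follower-controlled, and its rewards are generic;*
3. *$\gamma_1<\gamma_2$.*

*Proof.* For $n=1,2,\dots$, ask whether there exist:

- a family $Y$ as in Lemma 1(b), with at most $n$ points per state;
- a certificate with at most $n$ weights per state; and
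- a point $(v,u)\in Y_{s_0}$ with $v=y_{s_0}(0)$.

The numbers $m_s$ and $\bar u_s$ are the unique solutions of the Shapley and Bellman equations. So the question is a first-order sentence about the real field. Such sentences are decidable, and algebraic witnesses can be computed (Basu, Pollack, and Roy 2006). A stationary punishing strategy is found in the same way.

At the first positive answer, output $v$ and the automaton of Lemma 1(b). The output is correct because $v\le\mathrm{Opt}\le y_{s_0}(0)=v$. In each listed case the game is tame, by Theorems 2–4. The proof of Theorem 1 and Lemma 7 then supply witnesses for some $n$. □

## 7 Conclusion

A leader with signals can do exactly as well with a finite automaton as with unlimited memory in three settings. With a common discount factor, these are all non-branching games and follower-controlled games with almost all rewards. With a strictly more patient follower, the result holds in every stochastic game. In each setting the automaton can be computed from rational input. If the leader is at least as patient as the follower, two states already make the general problem undecidable.

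Three questions remain open. We have not bounded the running time of the algorithm. We do not know whether finite memory suffices in almost every game with a common discount factor when the leader also influences the transitions. Finally, we have not settled the two cells marked "?" in Figure 2.
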